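# A Short Proof of the Equal Residual Energy Theorem for Multibattery Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $N$ rechargeable batteries that obey a common kinetic battery model and share a fixed workload over a finite horizon. The goal is to maximize the smallest residual energy. Wang and Cassandras showed, taking the existence of an optimal policy for granted, that if some feasible policy equalizes the residual energies, then some optimal policy does. We give a short constructive proof of a stronger statement: under the same hypothesis, every feasible policy is matched or bettered by one with equal residual energies. The policy is cut at a single time, chosen by the intermediate value theorem, and its remaining work is postponed to the end of the horizon. We also show by an example that an optimal policy need not exist when simultaneous discharging and recharging is forbidden, so the implicit existence assumption cannot be removed.**

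***Index Terms*—Energy-aware systems, kinetic battery model, max-min optimization, optimal control, state constraints.**

## I. Introduction

A battery that has been heavily discharged regains some of its usable energy when it rests. When several batteries share a load, their final energies therefore depend on when each one works as well as on how much. The kinetic battery model (KBM) of Manwell and McGowan [1] describes this effect with two linear differential equations. It has been used to schedule loads among several batteries [2], to control the discharging and recharging of one battery [3], and to assess the risk of depletion under capacity bounds [4].

In [5], and in the conference version [6], Wang and Cassandras formulated the problem of performing a given amount of work with $N$ such batteries while maximizing the smallest energy left at the end. Their main result [5, Th. 1] is that an optimal policy may be chosen to leave all batteries with the same energy, provided that some feasible policy does so. Their proof, the only one we know of, starts from an optimal policy and transfers small amounts of work between batteries. Each transfer must respect the state constraints. This leads to two lemmas and a corollary on the feasibility of transfers, an appeal to an earlier single-battery result, and a nested case analysis with an iteration backward in time.

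In this paper, we replace the transfers by one explicit construction. Take any feasible policy whose smallest residual energy is $v$, and follow it up to a time $\tau$. A battery that would finish below $v$ if left idle from then on is recharged so as to finish at $v$. The others perform the remaining work as late as possible, at constant rates proportional to their surpluses over $v$. All batteries finish at $v$ if the total surplus equals the energy that this work removes. That is one scalar equation in $\tau$, and the intermediate value theorem solves it. No optimality is used, and no result of [5] is assumed.

The single-battery ingredients are known, and we prove them in the form needed. Hermanns, Krčál, and Nies [4, Lemmas 1 and 2] observed that, under a constant load, depletion need only be checked at the end of the interval. Recharging at full rate and then following the capacity bound appears in [5, Sec. IV-A], and a similar regime is analyzed in [4]. The fact that work lowers the residual energy most when it is done last is also used in [5]. For ideal storage devices, dispatch toward a common level determined by a scalar balance equation appears in [7]. Our contribution is the cut-time argument that combines these facts.

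Section II states the problem. Section III proves the theorem and obtains from the same construction the companion result [5, Th. 2], which covers the case in which equalization is infeasible. Section IV, which the proof does not need, examines the existence of optimal policies. Section V concludes.

## II. Problem Statement

Battery $i\in S=\{1,\dots,N\}$ has available charge $r_i(t)$ and bound charge $b_i(t)$. Its controls are a discharge rate $u_i(t)$ and a recharge rate $h_i(t)$, both measurable. A *policy* $\pi$ specifies these controls for all $i$ on $[0,T]$. The problem of [5] is

$$\max_{\pi}\ J(\pi),\qquad J(\pi)=\min_{i\in S} r_i(T) \tag{1}$$

subject to

$$\dot r_i=-c_1u_i+k(b_i-r_i) \tag{2}$$

$$\dot b_i=c_2h_i-k(b_i-r_i) \tag{3}$$

$$r_i\ge 0,\qquad b_i\le B \tag{4}$$

$$u_ih_i=0 \tag{5}$$

$$0\le u_i\le 1,\qquad 0\le h_i\le 1 \tag{6}$$

$$\sum_{i\in S}u_i\le 1 \tag{7}$$

$$\int_0^T\sum_{i\in S}u_i(t)\,dt=Q. \tag{8}$$

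Here $k>0$ and $c_1>c_2\ge0$, and the initial states satisfy $0\le r_i(0)\le b_i(0)\le B$. A policy is *feasible* if it satisfies (2)–(8), and *balanced* if in addition $r_1(T)=\dots=r_N(T)$. A control for one battery on an interval is *admissible* if (2)–(6) hold there. A battery is *idle* when $u_i=h_i=0$. We write $x^+=\max\{x,0\}$, and we drop the index $i$ when only one battery is involved.

Subtracting (2) from (3) gives

$$\frac{d}{dt}(b-r)=c_1u+c_2h-2k(b-r). \tag{9}$$

Hence $b\ge r$ at all times. In particular, $r$ is nondecreasing while $u=0$, and $b$ is nonincreasing while $h=0$.

Let $K_\pm(t)=\frac12(1\pm e^{-2kt})$, which are nonnegative for $t\ge0$. Solving (2) and (3) from time $\tau$ to time $t\ge\tau$ gives

$$r(t)=K_+(t-\tau)r(\tau)+K_-(t-\tau)b(\tau)+\int_\tau^t\big[c_2K_-(t-s)h(s)-c_1K_+(t-s)u(s)\big]ds. \tag{10}$$

We use two quantities derived from (10):

$$p(\tau)=K_+(T-\tau)r(\tau)+K_-(T-\tau)b(\tau),\qquad D(q)=c_1\int_{T-q}^TK_+(T-s)\,ds. \tag{11}$$

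Thus $p(\tau)$ is the residual energy of a battery that is idle from $\tau$ on, and $D(q)$ is the reduction in residual energy caused by discharging at unit rate during $[T-q,T]$. The values $\rho_i=p_i(0)$ do not depend on the policy.

## III. Optimal Control Properties

The two lemmas below show how to steer one battery to a residual energy below or above $p(\tau)$. In both, the battery starts at a time $\tau\in[0,T]$ in a given state with $0\le r(\tau)\le b(\tau)\le B$.

*Lemma 1:* Let $0\le q\le T-\tau$ and $0\le\alpha\le1$. Keep the battery idle on $[\tau,T-q)$ and apply $(u,h)=(\alpha,0)$ on $[T-q,T]$. Then $r(T)=p(\tau)-\alpha D(q)$, and the control is admissible if this number is nonnegative.

*Proof:* The value of $r(T)$ follows from (10). Since $h=0$, we have $b\le B$ throughout, and $r\ge0$ during the idle period. On $[T-q,T]$, (2) and (9) give $\ddot r+2k\dot r=-kc_1\alpha\le0$. Hence $e^{2kt}\dot r$ is nonincreasing, and $\dot r$ can change sign only from positive to negative. The minimum of $r$ on this interval is therefore taken at an endpoint, where it is nonnegative. ■

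*Lemma 2:* Among all admissible controls on $[\tau,T]$, the residual energy has a maximum $\bar r(T)\ge p(\tau)$. Every value in $[p(\tau),\bar r(T)]$ is reached by an admissible control with $u\equiv0$.

*Proof:* Let $(\bar r,\bar b)$ be the trajectory under $(u,h)=(0,1)$. If $\bar b$ never exceeds $B$, set $\sigma=T$. Otherwise, set $\sigma=\inf\{t:\bar b(t)>B\}$. In that case $c_2>0$, $\bar b(\sigma)=B$, and $\dot{\bar b}(\sigma)\ge0$, so that $0\le k(B-\bar r(\sigma))\le c_2$. On $[\sigma,T]$ we then change the recharge rate to

$$h(t)=\frac{k}{c_2}\big(B-\bar r(\sigma)\big)e^{-k(t-\sigma)}\in[0,1].$$

The trajectory there becomes $\bar b(t)=B$ and $\bar r(t)=B-(B-\bar r(\sigma))e^{-k(t-\sigma)}$. In both cases the control is admissible, because $\bar r$ is nondecreasing.

Let $(r,b)$ be any admissible trajectory from the same state, with controls $(u,h)$. By (10), $r(\sigma)\le\bar r(\sigma)$. For $t>\sigma$,

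$$\frac{d}{dt}(\bar r-r)=c_1u+k(B-b)-k(\bar r-r)\ge-k(\bar r-r).$$

Hence $r(T)\le\bar r(T)$.

Finally, multiply the maximizing recharge rate by $\theta\in[0,1]$. By linearity, the resulting trajectory is a convex combination of $(\bar r,\bar b)$ and the idle trajectory, both of which satisfy (4). Its residual energy $(1-\theta)p(\tau)+\theta\bar r(T)$ covers the stated interval. ■

We can now prove the main result. Its last sentence is [5, Th. 1], with the existence of an optimal policy, which is implicit there, written out.

*Theorem 1:* Suppose that problem (1)–(8) has a balanced policy $\pi_0$. Then for every feasible policy $\pi$ there is a balanced policy $\pi'$ with $J(\pi')\ge J(\pi)$. In particular, if an optimal policy exists, then a balanced optimal policy exists.

*Proof:* Let $v=J(\pi)\ge0$ and $v_0=J(\pi_0)$. If $v\le v_0$, take $\pi'=\pi_0$. Assume that $v>v_0$. Along the trajectory of $\pi$, define

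$$q(\tau)=\int_\tau^T\sum_{i\in S}u_i(s)\,ds,\qquad F(\tau)=\sum_{i\in S}\big(p_i(\tau)-v\big)^+-D\big(q(\tau)\big). \tag{12}$$

By (7), $q(\tau)\le T-\tau$. The function $F$ is continuous, and $F(T)\ge0$ because $q(T)=0$.

To see that $F(0)\le0$, let $u_i^0$ be the discharge rates of $\pi_0$. Applying (10) to $\pi_0$ and discarding the recharge term gives $\rho_i-v_0\le c_1\int_0^TK_+(T-s)u_i^0(s)\,ds$. The right-hand side is nonnegative and $v>v_0$, so

$$\sum_{i\in S}(\rho_i-v)^+\le c_1\int_0^TK_+(T-s)\sum_{i\in S}u_i^0(s)\,ds\le D(Q). \tag{13}$$

For the last step, note that $\sum_iu_i^0$ takes values in $[0,1]$ and has integral $Q$, while the weight $K_+(T-s)$ increases with $s$. The weighted integral is thus largest for the indicator function of $[T-Q,T]$. Since $q(0)=Q$, (13) says that $F(0)\le0$.

By the intermediate value theorem, $F(\tau)=0$ for some $\tau\in[0,T]$. Put $q=q(\tau)$. Let $\pi'$ agree with $\pi$ before $\tau$ and continue as follows.

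1) If $p_i(\tau)\le v$, recall that $\pi$ takes battery $i$ from its state at time $\tau$ to $r_i(T)\ge v$. By Lemma 2, an admissible control with $u_i\equiv0$ takes it to exactly $v$. Use this control.

2) If $p_i(\tau)>v$, use the control of Lemma 1 with $\alpha_i=(p_i(\tau)-v)/D(q)$. The equation $F(\tau)=0$ shows that $D(q)>0$ and $\alpha_i\le1$. The battery finishes at $v\ge0$, so the control is admissible.

It remains to check (7) and (8). If $q>0$, then $F(\tau)=0$ says that the rates $\alpha_i$ sum to $1$. The total discharge rate of $\pi'$ is then $0$ on $[\tau,T-q)$ and $1$ on $[T-q,T]$. If $q=0$, no battery discharges after $\tau$. In either case (7) holds, and the work done after $\tau$ is $q$, as it is under $\pi$. Hence $\pi'$ is feasible, and all its residual energies equal $v$. ■

*Remark 1:* The construction uses $\pi_0$ only through (13). Thus a feasible policy of value $v$ can be turned into a balanced policy of the same value whenever $\sum_i(\rho_i-v)^+\le D(Q)$. The construction also preserves piecewise continuity, so Theorem 1 holds within that class of controls as well.

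The same two lemmas settle the complementary case [5, Th. 2]. Let $\bar r_i(T)$ be the maximum in Lemma 2 for battery $i$ with $\tau=0$, and let $m=\min_i\bar r_i(T)$.

*Theorem 2:* Suppose that problem (1)–(8) has a feasible policy but no balanced policy. Then an optimal policy exists, and its value is $m$.

*Proof:* By Lemma 2, no feasible policy has value greater than $m$. Let $v$ be the value of some feasible policy. By Remark 1, $\sum_i(\rho_i-v)^+>D(Q)$. By continuity, there is $w>v$ with $\sum_i(\rho_i-w)^+=D(Q)$.

To each battery with $\rho_i>w$, apply Lemma 1 with $\tau=0$, $q=Q$, and $\alpha_i=(\rho_i-w)/D(Q)$. As before, these batteries perform all the work and finish at $w$. Bring each remaining battery to $\min\{w,\bar r_i(T)\}$ without discharging it, using Lemma 2. This policy is feasible, and it would be balanced if $w\le m$. Hence $w>m$, and the policy has value $m$. ■

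## IV. Existence of an Optimal Control

The proof of [5, Th. 1] begins with an optimal policy, although the statement does not list its existence as a hypothesis. The control set defined by (5) and (6) is not convex, and it is noted in [3] and [5] that chattering can arise on the boundary $r_i=0$. We show that existence can indeed fail, so the proviso in the last sentence of Theorem 1 is necessary.

*Proposition 1:* Let $N=2$, $k=1$, $c_1=6$, $c_2=3$, $T=4$, $Q=2$, and $B=14$, with $r_i(0)=0$ and $b_i(0)=2$ for $i=1,2$. Then problem (1)–(8) has a balanced policy but no optimal policy.

*Proof:* The bound $b_i\le B$ holds automatically, since $\dot b_i\le3$. Define

$$y_i(t)=\frac t3-\int_0^tu_i\,ds,\qquad L_i(t)=\int_0^t(1-u_i-h_i)\,ds,\qquad z_i=6y_i-r_i.$$

By (5) and (6), $L_i\ge0$. Adding (2) and (3) gives $r_i+b_i=2+9y_i-3L_i$. Substituting this in (2) gives $\dot z_i+2z_i=3(y_i+L_i)$ with $z_i(0)=0$. Therefore

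$$r_i(t)=6y_i(t)-3\int_0^te^{-2(t-s)}\big(y_i(s)+L_i(s)\big)ds. \tag{14}$$

The same differential equation can be written as $\dot z_i+\frac32z_i=\frac12r_i+3L_i$. Under a feasible policy it follows that $z_i\ge0$, and hence $y_i\ge0$. Together with (8), this gives $\frac12(y_1(t)+y_2(t))\ge(t/3-1)^+$, with equality at $t=4$. Averaging (14) over $i$, we obtain

$$J(\pi)\le V:=2-\int_3^4e^{-2(4-s)}(s-3)\,ds.$$

Equality would require $y_i=L_i=0$ on $[0,3]$. Then $u_i=1/3$ and $h_i=2/3$ almost everywhere on $[0,3]$, contrary to (5). So every feasible policy has value less than $V$.

Now let $n\ge3$ and $\delta=1/n$. Let battery $i$ discharge at unit rate on the intervals

$$[(3j+i)\delta,\ (3j+i+1)\delta),\qquad j=1,\dots,n,$$

and recharge at unit rate at all other times. These $2n$ intervals are disjoint subsets of $[0,4]$ of total length $2$. Thus (5)–(8) hold, and $L_i=0$.

During each discharge interval of battery $i$, $y_i$ falls from $(i+3)\delta/3$ to $(i+1)\delta/3$. Until the last of them ends, $0\le y_i\le5\delta/3$. By (14), $r_i\ge4\delta-\frac32\cdot\frac53\delta>0$ on these intervals, and $r_i$ is nondecreasing outside them. The policy is therefore feasible.

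After its last discharge interval, battery $i$ has $y_i(t)=t/3-1$. Hence $y_i(t)\to(t/3-1)^+$ uniformly as $n\to\infty$, and (14) gives $r_i(4)\to V$ for both batteries. The supremum of $J$ is thus $V$, and it is not attained. Since feasible policies exist and none is optimal, Theorem 2 shows that a balanced policy exists. ■

In such instances Theorem 1 still shows that restricting attention to balanced policies does not change the supremum of $J$. If chattering is admitted through relaxed controls, the existence proviso disappears.

*Corollary 1:* Replace (5) by the relaxed constraint $u_i+h_i\le1$. If the resulting problem has a balanced policy, then it has a balanced optimal policy.

*Proof:* The feasible policies now form a nonempty, bounded, closed, convex subset of $L^2([0,T];\mathbb R^{2N})$, which is weakly compact. By (10), $J$ is a minimum of finitely many weakly continuous affine functionals, so it attains its maximum. The proofs of Lemmas 1 and 2 and of Theorem 1 apply unchanged, since they never use (5) for the given controls, and every new control they introduce satisfies it. ■

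## V. Conclusion

The equal residual energy theorem for batteries with a common KBM follows from two elementary single-battery facts and one application of the intermediate value theorem. Whenever a balanced policy exists, the construction turns any feasible policy into a balanced one that is at least as good. This gives a balanced optimal policy whenever the optimum is attained, which can fail under constraint (5) but always holds under its convex relaxation. The argument uses the fact that all batteries share the same weight $c_1K_+$ in (10). Batteries with different parameters are not covered and remain a topic for further work.
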